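\documentclass[12pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}[section]
\newtheorem{definition}[prop]{Definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\MC}{\textup{MCFOD}}

\title{A Short NP-Hardness Proof for the Multi-Commodity Flow Problem with Outsourcing Decisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Multi-Commodity Flow Problem with Outsourcing Decisions, a firm selects commodities to send through a hub network and pays external carriers for the legs to and from the hubs. Fern\'andez, Ljubi\'c and Zerega introduced four variants of this problem and stated that all are NP-hard, the basic one even with a single hub. Their argument combines a preprocessing of the routing costs with two reductions from quadratic semi-assignment. We give one short reduction from Max-Cut that treats the four variants together and needs no auxiliary lemma. It uses one hub, two carriers and the numbers 1, 2 and 4, so it proves strong NP-hardness under these restrictions. It also closes a gap in the single-hub argument of the arXiv version of their paper. As a complement, we show that if every commodity must be served, the four variants are polynomially solvable with one hub and NP-hard with two hubs and two carriers.
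\end{abstract}

\section{Introduction}

A transportation firm that operates a network of hubs often leaves collection and delivery to smaller companies. \citet{FLZ24} model this situation as a Stackelberg game, the \emph{Multi-Commodity Flow Problem with Outsourcing Decisions} (\MC). The firm is the leader. It assigns non-hub nodes to carriers, offers a fee for each outsourced leg, and chooses which commodities to serve. The carriers are the followers, and they reject any fee below their reservation price.

The model has four variants. In the \MC\ a carrier takes only its best offers, while in the relaxed problem $r$\MC\ it takes any offer that covers its price. In the \MC$_F$ and the $r$\MC$_F$ the fees belong to the input. The main complexity result of \citet[Propositions 4.4 and 4.6]{FLZ24} is that all four are NP-hard, and that the \MC\ remains so with a single hub. The purpose of this note is to prove that result in a simpler way.

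\paragraph{Our Contribution:}
We show that all four variants are strongly NP-hard with one hub and two carriers (Proposition~\ref{prop:main}). The idea is to let carrier 1 be cheap at collecting and carrier 2 be cheap at delivering. A commodity then makes money only if it travels from a node of carrier 1 to a node of carrier 2, so the leader is looking for a maximum cut. The same instance and the same two inequalities serve for every variant. We use no preprocessing of routing costs, no discretization of the fees and no equivalence between variants. The only external fact is the NP-completeness of Max-Cut.

Two complements show that the restrictions cannot be tightened. With one carrier, the four variants are polynomially solvable. If all commodities must be served, they are polynomially solvable with one hub, and NP-hard with two hubs and two carriers.

Earlier work is reviewed below, and Section~\ref{sec:def} recalls the model. Section~\ref{sec:compl} contains the proof, the complements and a comparison with the original argument. Section~\ref{sec:concl} concludes.

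\paragraph{Literature Overview.}
The closest work is that of \citet{FLZ24}, and we know of no other hardness proof for these problems. We keep their idea of reading carriers as labels and commodities as pairs of labeled nodes. A journal version has appeared \citep{FLZ25}. We have not seen its text, which may differ, so all statement numbers and comments below refer to the arXiv version.

A related allocation problem arises in hub location, where non-hub nodes are assigned to given hubs rather than to carriers. \citet{SP00} show that it is NP-hard with three hubs, although it is polynomially solvable with two. Directed cuts have been used to study the pricing of items on the vertices of a graph, see \citet{KKMS09} and \citet{Lee15}. The step from cuts to directed cuts, in which each edge is replaced by two opposite arcs, is standard; see, e.g., \citet{BPZ14}. What we add is the realization of directed cuts by the reservation prices of two carriers.

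\section{Problem definition}\label{sec:def}

We follow Definitions 2.1--2.3 of \citet{FLZ24}.

\paragraph{Input Data:}
There is a node set $V$, a set of hubs $H\subset V$, a set of carriers $K=\{1,\dots,|K|\}$ and a set of commodities $R$. Commodity $r$ has an origin $o(r)$, a destination $d(r)$, a demand $w^r>0$ and a revenue $b^r>0$. Its route has the form $o(r)-i-j-d(r)$ with $i,j\in H$, where $i=j$ is allowed. The middle leg costs the leader $c^r_{ij}>0$, and $c^r$ obeys the triangle inequality. Carrier $k$ has a reservation price $\bar c^{rk}_{o(r)i}>0$ for the first leg, on the \emph{access} arc $(o(r),i)$. It has a reservation price $\bar c^{rk}_{jd(r)}>0$ for the third leg, on the \emph{distribution} arc $(j,d(r))$. All costs and prices refer to the whole demand $w^r$.

\paragraph{Decisions of the Leader:}
The leader picks an allocation $a:V\setminus H\to K\cup\{0\}$, where $0$ means that the node has no carrier. It offers fees $p^r_i\ge0$ for the first legs and $q^r_j\ge 0$ for the third legs, and selects the set $R^*\subseteq R$ of served commodities.

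\paragraph{Decisions of the Followers:}
The first leg of $r$ is offered to carrier $k=a(o(r))$, whose \emph{margin} at hub $i$ is $p^r_i-\bar c^{rk}_{o(r)i}$. The set $I^r$ of accepted hubs is determined by one of two policies.
\begin{enumerate}
\item A \emph{profit-maximizing} carrier accepts the hubs of largest margin, provided that this margin is non-negative.
\item A \emph{reservation-price-oriented} carrier accepts all hubs of non-negative margin.
\end{enumerate}
If $a(o(r))=0$, then $I^r=\emptyset$. If $o(r)$ is a hub, there is no first leg, and we put $I^r=\{o(r)\}$ and $p^r=0$. The set $J^r$ for the third leg is defined in the same way from carrier $l=a(d(r))$ and the margins $q^r_j-\bar c^{rl}_{jd(r)}$. Serving $r$ costs the leader
\[
C_r(a,p,q)=\min\{p^r_i+c^r_{ij}+q^r_j:\ i\in I^r,\ j\in J^r\}.
\]
This cost is $+\infty$ if $I^r$ or $J^r$ is empty, and in that case $r$ cannot be served.

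\begin{definition}
The \MC\ asks for $a$, $p$, $q$ and $R^*$ that maximize the profit
\[
\sum_{r\in R^*}\bigl[b^r-C_r(a,p,q)\bigr]
\]
when carriers are profit-maximizing. The $r$\MC\ is the same problem with reservation-price-oriented carriers. The \MC$_F$ and the $r$\MC$_F$ are the respective problems in which $p$ and $q$ are given.
\end{definition}

\section{Problem Complexity}\label{sec:compl}

\subsection{One reduction for the four variants}

For a graph $(N,E)$ and a set $S\subseteq N$, let $\delta(S)$ be the set of edges with exactly one end in $S$. We use the following theorem of \citet{GJS76}, known as the NP-completeness of Simple Max-Cut: given an unweighted simple graph $(N,E)$ and an integer $B$, it is NP-complete to decide whether $|\delta(S)|\ge B$ for some $S\subseteq N$.

\begin{prop}\label{prop:main}
The \MC, $r$\MC, \MC$_F$ and $r$\MC$_F$ are strongly NP-hard, even with a single hub, two carriers and all numerical data in $\{1,2,4\}$.
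\end{prop}

\noindent\textbf{Proof}: Given $(N,E)$, take one hub $h$, the non-hub nodes $N$ and the carriers $K=\{1,2\}$. Each edge $\{u,v\}$ gives two commodities, $(u,v)$ and $(v,u)$, each with demand $1$, revenue $4$ and $c^r_{hh}=1$. The reservation price of carrier $k$ is
\[
k\ \text{ on every access arc},\qquad 3-k\ \text{ on every distribution arc}.
\]
In the variants with fixed fees, all fees are $1$. The construction takes polynomial time, so it suffices to show that in every variant the optimal profit is $\max_{S\subseteq N}|\delta(S)|$. Note that exactly $|\delta(S)|$ commodities go from $S$ to $N\setminus S$.

Given $S$, allocate $S$ to carrier 1 and $N\setminus S$ to carrier 2, offer the fee $1$ everywhere, and serve the commodities from $S$ to $N\setminus S$. For each of their outsourced legs there is just one offer, and it equals the reservation price, so it is accepted under both policies. Each served commodity earns $4-3=1$, and the profit is $|\delta(S)|$.

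Conversely, take any feasible solution and let $S=\{v\in N:a(v)=1\}$. Under both policies an accepted fee is at least the reservation price. Hence a served commodity $(u,v)$, for which necessarily $a(u),a(v)\in\{1,2\}$, earns at most
\[
4-a(u)-1-\bigl(3-a(v)\bigr)=a(v)-a(u).
\]
This is $1$ if the commodity goes from $S$ to $N\setminus S$, and at most $0$ otherwise. So the profit is at most $|\delta(S)|$.\hfill$\blacksquare$

\begin{rem}\label{rem:more}
\textup{The result holds for any fixed $|H|\ge1$ and $|K|\ge2$. Give all hubs the prices and fees of $h$, set every $c^r_{ij}=1$, and give every further carrier the prices of carrier 2. The proof then applies with $\min\{a(\cdot),2\}$ in place of $a(\cdot)$.}
\end{rem}

\subsection{One carrier, and serving all commodities}

This subsection is not needed for Proposition~\ref{prop:main}. It shows where the hardness begins. By the \emph{full-service} version of a variant we mean that variant with the added constraint $R^*=R$.

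We start with the optimal fees for a given allocation, which were determined by \citet[Proposition 4.1]{FLZ24}. When the fees are free, the leader can offer on every arc exactly the reservation price of the allocated carrier. All margins are then zero, so both policies accept every hub, and no lower fee could be accepted. These fees therefore minimize all the costs $C_r$ at once. In particular, reservation prices suffice as fees, and the \MC\ and the $r$\MC\ have the same optimal value.

\begin{prop}\label{prop:easy}
Each of the four variants is polynomially solvable if $|K|=1$. Its full-service version is polynomially solvable if $|H|=1$.
\end{prop}

\noindent\textbf{Proof}: In the variants with free fees, we use the fees just described. If $|K|=1$, it does no harm to allocate every non-hub node to the carrier. We then compute each $C_r$ by trying all pairs of hubs, and serve $r$ when $b^r>C_r$.

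Now let $H=\{h\}$ and $R^*=R$. For a non-hub node $v$ and a carrier $k$, let $\varphi_v(k)$ be the sum of the fees of all legs that start or end at $v$ when $a(v)=k$. Put $\varphi_v(k)=+\infty$ if $k$ rejects one of these legs. The total revenue is constant and the total cost is
\[
\sum_{r\in R}c^r_{hh}+\sum_{v\in V\setminus H}\varphi_v(a(v)).
\]
So we minimize each $\varphi_v$ separately. The instance is infeasible exactly when one of these minima is infinite.\hfill$\blacksquare$

\begin{prop}\label{prop:full}
The full-service versions of the four variants are NP-hard with two hubs and two carriers.
\end{prop}

\noindent\textbf{Proof}: Keep the non-hub nodes, carriers, commodities, revenues and fixed fees from the proof of Proposition~\ref{prop:main}. Use two hubs $h_1,h_2$, with cost $1$ on the loops and $2$ on the arcs between them. Carrier $k$ has reservation price $1$ on the access arcs into $h_k$ and on the distribution arcs out of $h_{3-k}$, and price $2$ on all other access and distribution arcs.

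Consider an allocation $a:N\to\{1,2\}$, and a commodity whose origin and destination have carriers $k$ and $l$. If all fees are $1$, both policies accept exactly the route through $h_k$ and $h_{3-l}$. It costs $3$ if $k\ne l$ and $4$ if $k=l$. No other fees do better. Indeed, each of the three legs costs at least $1$, and a total below $4$ requires both reservation prices and the middle cost to be $1$. This forces $h_k=h_{3-l}$, that is, $k\neq l$. Hence the best profit for $a$ is $2|\delta(S)|$, where $S=\{v:a(v)=1\}$, and the optimal profit is twice the size of a maximum cut.\hfill$\blacksquare$

\subsection{Comparison with the original argument}

\citet{FLZ24} first determine the optimal fees. They then replace the network by tables that give the cost of commodity $r$ for each pair $(k,l)$ of carriers, one kind of table for free fees and others for fixed fees. Two reductions from the Quadratic Semi-Assignment Problem follow, and the $r$\MC\ is covered through its equivalence with the \MC. The reduction for fixed fees uses $|K|^2$ hubs and two large constants. Its idea of letting the hub identify the carriers reappears, with two hubs, in Proposition~\ref{prop:full}. The proof of Proposition~\ref{prop:main} uses none of these steps. It also bears on two statements of their paper.

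\paragraph{A single hub.}
The proof of their Proposition 4.4 prescribes the table $C^r_{kl}=w_rd_{kl}$, for a weight $w_r>0$ and an arbitrary distance matrix $d$. It does not give reservation prices that produce this table. With one hub $h$, every table has the form
\[
C^r_{kl}=\bar c^{rk}_{o(r)h}+c^r_{hh}+\bar c^{rl}_{hd(r)},
\qquad\text{so that}\qquad C^r_{11}+C^r_{22}=C^r_{12}+C^r_{21}.
\]
This rules out, for instance, $d_{11}=d_{22}=0$ and $d_{12}=d_{21}=1$. Moreover, that proof chooses the revenues so large that all commodities are served, and such single-hub instances are easy by Proposition~\ref{prop:easy}. Their statement is nevertheless true, by Proposition~\ref{prop:main}. With one hub, the hardness comes from the leader's freedom to drop commodities.

\paragraph{A constant number of carriers.}
Their Proposition 4.5 asserts that the \MC\ is polynomially solvable when $|K|=\kappa$ is constant. Its proof counts $|V\setminus H|^{\kappa+1}$ allocations, but there are $(\kappa+1)^{|V\setminus H|}$. The assertion is true for $\kappa=1$. By Proposition~\ref{prop:main} and Remark~\ref{rem:more}, it is false for every $\kappa\ge2$ unless $\mathrm{P}=\mathrm{NP}$.

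\section{Conclusions}\label{sec:concl}

A single reduction from Max-Cut shows that the four variants of the \MC\ are strongly NP-hard with one hub and two carriers. The difficulty is therefore present before any choice of routes or fees. It comes from the rule that one carrier both collects and delivers at a node, together with the freedom to leave commodities unserved. If that freedom is removed, one hub is easy and two hubs are hard.

The main reduction preserves optimal values and turns any solution into a cut of at least the same value. Thus every inapproximability bound for Max-Cut on unweighted simple graphs carries over to the four variants. Finding their best approximation ratios for a given number of carriers is a natural next question.

\end{document}
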